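# Limits of Adaptive Conditional Gradient Sliding: Exact Worst-Case Rates and a Nonconvergent Example

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the guarantees of the adaptive conditional gradient sliding method (AdCGS) and its projection-based counterpart, AC-FGM, can be improved. Both methods have a parameter $\alpha\in[0,1]$. The choice $\alpha=0$ performs well in experiments, but its known bound is at best $O(1/k)$.

For globally $L$-smooth convex functions, an initial stepsize matched to $L$, and exact or stepsize-scaled inner solves, we prove that the averaged and best iterates have worst-case rate $\Theta(1/(\alpha k^2+k^{3/2}))$. The exact exponent at $\alpha=0$ is therefore $3/2$, and we identify the leading constant for the averaged iterate of AC-FGM. With the published inner tolerance of order $k^{-(2+\theta)}$, the averaged iterate of AdCGS is slower. Its rate is $\Theta(k^{-\alpha(2+\theta)})$ for $0<\alpha<2/(2+\theta)$ and $\Theta((\log k)^{-(2+\theta)})$ for $\alpha=0$.

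Finally, we construct a continuously differentiable convex function that is $L$-smooth on the feasible set, a triangle, and whose value increases at every iteration after the first. The construction applies to both methods and every $\alpha$.

## 1 Introduction

This paper concerns adaptive first-order methods for the problem
$$\min_{x\in P}\ f(x),$$
in which $P\subset\mathbb R^n$ is compact and convex, and $f:\mathbb R^n\to\mathbb R$ is convex and of class $C^1$. The set is accessed through a linear minimization oracle (LMO) or through projections. Line-search-free methods choose each stepsize from curvature measured at earlier iterates. Their worst-case behavior thus depends on which sequences of measurements an objective function can produce.

**Related work:** The conditional gradient method (CG) goes back to Frank and Wolfe (1956), and lower bounds on its LMO complexity are due to Jaggi (2013) and Lan (2013). Conditional gradient sliding (CGS) of Lan and Zhou (2016) attains error $O(1/k^2)$ with $k$ gradients, assuming smoothness only on $P$.

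Following adaptive gradient descent (Malitsky and Mishchenko, 2020), Li and Lan (2025) obtained acceleration without line search through the auto-conditioned fast gradient method (AC-FGM). Takahashi (2026) combined AC-FGM with inner CG loops to obtain AdCGS. Later work includes a stochastic AC-FGM (Ji and Lan, 2026), auto-conditioned Frank–Wolfe methods (Giang-Tran et al., 2026), and a linear convergence analysis of unconstrained AC-FGM with $\alpha\in(0,1]$ (Zhang and Yan, 2026).

The curvature estimate of AC-FGM and AdCGS is based on the inequality
$$\|\nabla f(x)-\nabla f(y)\|^2\le 2L\,D_f(x,y), \tag{1}$$
which holds when $f$ is convex and $L$-smooth on $\mathbb R^n$. Drori (2020) showed that (1) can fail when $f$ is $L$-smooth only on a half-plane; see also Wachsmuth and Wachsmuth (2022).

Our examples borrow three ideas: resisting oracles (Nemirovski and Yudin, 1983), nearly linear worst-case functions (Drori and Teboulle, 2014), and overshooting by a long step (Kornowski and Shamir, 2024).

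**Limitations of Existing Analyses:** The variant $\alpha=0$ is the best performer in two experiments of Takahashi (2026). Yet even with exact projections, the known bounds give only $O(1/k)$ for its averaged iterate and $O(1)$ for its last iterate. We know of no sharper analysis. For $\alpha<1$, the AdCGS bound also contains the reciprocal of the smallest curvature estimate, which can be infinite. Lastly, both methods query only feasible points, so one might expect smoothness on $P$ to suffice. We therefore ask:

> *Which of these limitations come from the analysis, and which belong to the method?*

**Contributions:** The first two results concern globally $L$-smooth convex functions and the initial stepsize $1/(4(1-\beta)L)$, where $\beta$ is the averaging parameter of the method.

- **Exact rates:** With exact or stepsize-scaled inner solves, the averaged and best iterates have worst-case error $\Theta(LD_0^2/(\alpha k^2+k^{3/2}))$. The last iterate has worst-case error $\Theta(LD_0^2/(1+\alpha k)^2)$. For the averaged iterate of AC-FGM with $\alpha=0$, the leading constant is $3/(\sqrt2\beta)$ (Theorem 4).
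- **A threshold caused by inexactness:** With the published tolerance, the averaged iterate of AdCGS is accelerated if $\alpha>2/(2+\theta)$ and is not if $\alpha<2/(2+\theta)$. We find the exact order on both sides (Theorem 5).
- **Nonconvergence:** If $f$ is $L$-smooth only on $P$, both methods can retain half of the initial gap forever (Theorem 6).

**Notation:** Norms are Euclidean, logarithms are natural, and $u_+=\max\{u,0\}$. We write $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. A function is $L$-smooth on a set if its gradient is $L$-Lipschitz there. We let $x^*$ be a minimizer, $f^*=f(x^*)$, and $D_0=\|x_0-x^*\|$. The triangle $\{(t,s):t,s\ge0,\ t+s\le1\}$ is denoted by $\Delta_2$. We set $0/0=0$ and $a/0=\infty$ for $a>0$.

## 2 Adaptive Conditional Gradient Sliding and Its Worst-Case Error

This section recalls the method and defines the quantities that we estimate.

**The method:** Fix $\alpha\in[0,1]$ and $\beta\in(0,1-\sqrt6/3]$, and let $x_0=y_0=z_0\in P$. Iteration $k$ applies CG with exact line search, started at $y_{k-1}$, to
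$$\min_{z\in P}\ \langle\nabla f(x_{k-1}),z\rangle+\frac1{2\eta_k}\|z-y_{k-1}\|^2 .$$
The point $z_k$ is the first inner iterate whose Frank–Wolfe (FW) gap is at most $\delta_k$. We interpret $\delta_k=0$ as an exact projection, so that $\delta_k\equiv0$ gives AC-FGM. The method then sets
$$y_k=(1-\beta_k)y_{k-1}+\beta_kz_k,\qquad x_k=\frac{\tau_kx_{k-1}+z_k}{1+\tau_k},$$
where $\beta_1=0$ and $\beta_k=\beta$ for $k\ge2$.

**The stepsize rule:** The curvature estimates are
$$L_1=\frac{\|\nabla f(x_1)-\nabla f(x_0)\|}{\|x_1-x_0\|},\qquad L_k=\frac{\|\nabla f(x_k)-\nabla f(x_{k-1})\|^2}{2D_f(x_{k-1},x_k)}\quad(k\ge2).$$
Given $\eta_1>0$, set $\tau_1=0$, $\tau_2=1$, and $\eta_2=\min\{(1-\beta)\eta_1,1/(4L_1)\}$. For $k\ge2$, set
$$\eta_{k+1}=\min\Big\{\frac43\eta_k,\ \frac{\tau_{k-1}+1}{\tau_k}\eta_k,\ \frac{\tau_k}{4L_k}\Big\},\qquad \tau_{k+1}=\tau_k+\frac\alpha2+\frac{2(1-\alpha)\eta_{k+1}L_k}{\tau_k}. \tag{2}$$
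It follows that, for $k\ge2$,
$$\frac\alpha2\le\tau_{k+1}-\tau_k\le\frac12,\qquad 1+\frac{\alpha(k-2)}2\le\tau_k\le\frac k2. \tag{3}$$

**The known bound:** Define
$$\hat L_k=\max\Big\{\frac1{4(1-\beta)\eta_1},L_1,\dots,L_k\Big\},\qquad H_k=\sum_{i=1}^k\eta_{i+1}.$$
Let $w_i=(\tau_i+1)\eta_{i+1}-\tau_{i+1}\eta_{i+2}$ for $i<k$ and $w_k=(\tau_k+1)\eta_{k+1}$. These weights are nonnegative and sum to $H_k$. Since $z_i=(1+\tau_i)x_i-\tau_ix_{i-1}$, the averaged iterate is
$$\bar x_k:=\frac1{H_k}\sum_{i=1}^kw_ix_i=\frac1{H_k}\sum_{i=1}^k\eta_{i+1}z_i. \tag{4}$$

**Proposition 1** (Takahashi, 2026, Appendix A.3; Li and Lan, 2025, proof of Theorem 1, for $\delta_k\equiv0$). *For every $k\ge1$,*
$$\sum_{i=1}^kw_i(f(x_i)-f^*)\le\mathcal E+\mathcal S_k,$$
*where $\mathcal E=\frac{D_0^2}{2\beta}+\frac{\eta_2}2\big(\frac{5L_1}2-\frac1{\eta_1}\big)\|z_1-z_0\|^2$ and $\mathcal S_k=\sum_{i=1}^k\eta_{i+1}(\delta_{i+1}+\delta_i)$.*

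**Worst-case errors:** Let $\eta_1=1/(4(1-\beta)L)$. This is the stepsize returned by the first-iteration line search of AdCGS when its initial guess is $L$. Define
$$W_k^{\rm avg}=\sup\frac{f(\bar x_k)-f^*}{LD_0^2}.$$
The supremum is over all dimensions, sets $P$, convex functions that are $L$-smooth on $\mathbb R^n$, and initial points with $D_0>0$. Define $W_k^{\rm best}$ and $W_k^{\rm last}$ by replacing $f(\bar x_k)$ with $\min_{i\le k}f(x_i)$ and $f(x_k)$, respectively. On these instances, (1) gives $\hat L_k=L$, and $\eta_1L_1\le2/5$ gives $\mathcal E\le D_0^2/(2\beta)$.

We consider two tolerance schedules.

- **(T1)** $\delta_k=\rho_kD_0^2/\eta_k$, where $\rho_k\ge0$ are fixed and $\sum_k\rho_k\le1$. We call this schedule *stepsize-scaled*. It includes AC-FGM.
- **(T2)** $\delta_k=LD_0^2/(k^{1+\theta}(k+1))$ with $\theta>0$. In units where $L=1$, this is the schedule analyzed by Takahashi (2026).

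## 3 Convergence Analysis for Smooth Convex Objective Functions

In this section, we find the exact rates under (T1). Earlier analyses bound each stepsize separately, which at $\alpha=0$ gives only $\eta_{k+1}\ge1/(4\hat L_k)$. The main new step is to show that small stepsizes cannot occur often.

**Proposition 2.** *For every $\alpha\in[0,1]$, $\eta_1>0$, and sequence of nonnegative estimates $\{L_i\}$, rule (2) gives*
$$H_k\ge\frac{\alpha k^2+k^{3/2}}{48\hat L_k}\qquad\text{and}\qquad H_k\ge\Big(\frac{\sqrt2}6-o(1)\Big)\frac{k^{3/2}}{\hat L_k},$$
*where the $o(1)$ term depends only on $k$.*

*Sketch of Proof.* Measure stepsizes in units of $1/(4\hat L_k)$. When the third term in (2) is active, the stepsize is at least $\tau$, and $\tau$ then increases by $1/2$. Otherwise the stepsize grows at a relative rate of about $1/\tau$. The number of stepsizes below $\lambda$ is therefore at most about $2\int_0^\lambda\tau\log(\lambda/\tau)\,d\tau=\lambda^2/2$. Appendix A.1 contains the full proof. ∎

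Propositions 1 and 2, with the convexity of $f$, immediately give an improved guarantee.

**Corollary 3.** *For every convex $C^1$ function $f$, every $\eta_1>0$, and all tolerances,*
$$\max\Big\{f(\bar x_k),\ \min_{i\le k}f(x_i)\Big\}-f^*\le\frac{48\hat L_k(\mathcal E+\mathcal S_k)}{\alpha k^2+k^{3/2}}.$$

The next theorem shows that this order cannot be improved. The reason is that $L_k$ does not reflect the size of a perturbation: an arbitrarily narrow region of curvature $L$, added to a linear function, produces $L_k=L$. See Appendix A.3 for the proof.

**Theorem 4.** *Suppose that (T1) is used. For all $\alpha\in[0,1]$ and $k\ge k_0(\beta)$,*
$$W_k^{\rm avg},\ W_k^{\rm best}=\Theta\Big(\frac1{\alpha k^2+k^{3/2}}\Big),\qquad W_k^{\rm last}=\Theta\Big(\frac1{(1+\alpha k)^2}\Big),$$
*with constants depending only on $\beta$. The lower bounds hold already for $n=1$, and they also hold under (T2). For $\alpha=0$ and exact projections,*
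$$\lim_{k\to\infty}k^{3/2}\,W_k^{\rm avg}=\frac3{\sqrt2\,\beta}.$$

Thus the variant $\alpha=0$ is faster than its known bound but does not attain $O(1/k^2)$. Its last iterate has no convergence rate that is uniform over the class.

## 4 Slow Rates under Stepsize-Independent Tolerances

We now turn to (T2). For general $\alpha$, Takahashi (2026) bounds $\mathcal S_k$ by a multiple of $1/\min_{i\le k}L_i$. The next theorem shows that, for $\alpha<2/(2+\theta)$, this factor cannot be replaced by a multiple of $1/L$ in the bound for $\bar x_k$. Its proof is in Appendix A.4.

**Theorem 5.** *Suppose that (T2) is used, and fix $\alpha$, $\beta$, and $\theta$. As $k\to\infty$,*
$$W_k^{\rm avg}=\begin{cases}\Theta\big((\log k)^{-(2+\theta)}\big),&\alpha=0,\\[2pt] \Theta\big(k^{-\alpha(2+\theta)}\big),&0<\alpha<2/(2+\theta),\\[2pt] \Theta(k^{-2}),&2/(2+\theta)<\alpha\le1.\end{cases}$$
*The first two lower bounds hold already on $P=\Delta_2$. The conclusions are unchanged if the first subproblem is solved exactly to ensure $x_1\ne x_0$.*

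While the inner loop accepts its starting point, the method can observe zero curvature and keep increasing its stepsizes. By (4), these idle iterations then dominate the average.

For $\theta=10^{-3}$, the value recommended by Takahashi (2026), the threshold is about $0.9995$. The exponents at $\alpha=0.5$ and $\alpha=0.1$ are then about $1$ and $0.2$. By Theorem 4, switching to (T1) restores the exponent $2$ for every fixed $\alpha>0$.

## 5 Nonconvergence under Smoothness on the Feasible Set

Finally, we show that the smoothness assumption cannot be restricted to $P$. The proof is in Appendix A.5.

**Theorem 6.** *Fix $\alpha$, $\beta$, $L>0$, $\eta_1>0$, and tolerances $\delta_k\ge0$ with $\delta_2\le\delta_1$ and $\eta_1\delta_1<1/2$. Let $P=\Delta_2$ and $x_0=(1,0)$. There is a convex $C^1$ function $f:\mathbb R^2\to\mathbb R$, $L$-smooth on $P$ and with $D_0=1$, for which*
$$0<\tfrac12(f(x_0)-f^*)\le f(x_1)-f^*<f(x_2)-f^*<f(x_3)-f^*<\cdots.$$
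*Moreover, $f(\bar x_k)\ge f(x_1)$ for all $k$, and $\eta_1$ passes the first-iteration line-search test $\eta_1\le2/(5L_1)$.*

The hypotheses cover AC-FGM with any $\eta_1$, and AdCGS with (T2) and $\eta_1<1/L$. On the same instance, CGS has error $O(L/k^2)$.

**Remark** (On the smoothness assumption). In this example $\hat L_k\to\infty$, so the published bounds in terms of $\hat L_k$ remain valid. The example is not locally smooth on $\mathbb R^2$, since that would keep $L_k$ bounded (Drori, 2020, Theorem 3.1). However, the arXiv version of Li and Lan (2025) treats smoothness on the feasible set and inequality (1) on that set as equivalent; see its conditions (1.3) and (2.1). Theorem 6 shows that under the first condition alone, AC-FGM with rule (2) need not converge to the optimal value.

## 6 Conclusion

For globally smooth functions and exact or stepsize-scaled inner solves, the $O(1/k)$ bound at $\alpha=0$ improves to $O(k^{-3/2})$ and no further. The other limitations that we examined belong to the method. The last-iterate bound is tight, the published tolerance slows the averaged iterate below a threshold in $\alpha$, and smoothness on $P$ does not ensure convergence.

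**Limitations and future work:** Our lower bounds concern these two methods rather than all first-order methods. In Theorems 4 and 5, the initial stepsize is matched to $L$ and the hard instance depends on $k$. Theorem 5 does not cover the critical value $\alpha=2/(2+\theta)$, outputs other than $\bar x_k$, or the curvature-scaled tolerances used in the AdCGS experiments. We also leave open the exact rate at $\alpha=0$ under strong convexity.

## A Proofs of Theoretical Results

### A.1 Proof of Proposition 2

Fix $k$, and put $a_i=4\hat L_k\eta_{i+1}$ for $i\le k$. Then $a_1,a_2\ge1$. Call $i\ge2$ a *reset* if $\eta_{i+1}=\tau_i/(4L_i)$, and call $\tau_i$ its *level*. At a reset, $a_i\ge\tau_i$ and $\tau_{i+1}=\tau_i+1/2$. Hence the levels are at least $1$ and at least $1/2$ apart.

If $i\ge3$ is not a reset, then with $d_i=\tau_i-\tau_{i-1}\in[0,1/2]$,
$$\frac{a_i}{a_{i-1}}=\min\Big\{\frac43,\frac{\tau_{i-1}+1}{\tau_i}\Big\}\ge1+\frac{1-d_i}{\tau_i+2}. \tag{5}$$

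We first show that
$$a_i\ge\tfrac23\big(\tau_i+\tfrac12\big)\ge1\qquad(i\ge2). \tag{6}$$
This holds at $i=2$ and at every reset. At any other index, $\tau_{i-1}\ge1$ and $\tau_i\le\tau_{i-1}+1/2$ imply
$$\frac{a_i}{a_{i-1}}\ge\frac{\tau_{i-1}+1}{\tau_{i-1}+1/2}\ge\frac{\tau_i+1/2}{\tau_{i-1}+1/2}.$$
So (6) follows by induction.

For $\lambda\ge1$, let $N(\lambda)$ be the number of indices $i\le k$ with $a_i\le\lambda$. We claim that
$$N(\lambda)\le\frac{\lambda^2}2+12\lambda(1+\log\lambda). \tag{7}$$
Put $u_i=(\log(\lambda/a_i))_+\in[0,\log\lambda]$ and $\phi_i=(\tau_i+3)u_i$. For $i\ge3$ there are three cases.

1. If $i$ is a reset, then $\phi_i-\phi_{i-1}\le(\tau_i+3)(\log(\lambda/\tau_i))_+$.
2. If $i$ is not a reset and $a_i>\lambda$, then $\phi_i=0\le\phi_{i-1}$.
3. If $i$ is not a reset and $a_i\le\lambda$, then (5) and $\log(1+x)\ge x/(1+x)$ give $u_{i-1}-u_i\ge(1-d_i)/(\tau_i+3)$. Thus
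$$\phi_i-\phi_{i-1}=(\tau_i+3)(u_i-u_{i-1})+d_iu_{i-1}\le-1+d_i(1+\log\lambda).$$

Sum these inequalities up to the last index with $a_i\le\lambda$. By (6), the increments $d_i$ sum to at most $3\lambda/2$. Also, $\phi_2\le4\log\lambda$, and at most $2\lambda$ resets have level at most $\lambda$. Therefore
$$N(\lambda)\le2+2\lambda+4\log\lambda+\tfrac32\lambda(1+\log\lambda)+6\lambda\log\lambda+\sum_{\text{resets }i}\tau_i\big(\log(\lambda/\tau_i)\big)_+ .$$
The function $\tau\log(\lambda/\tau)$ is unimodal on $(0,\lambda]$, has maximum at most $\lambda$, and has integral $\lambda^2/4$. Its sum over points at least $1/2$ apart is thus at most $\lambda+\lambda^2/2$. This proves (7).

By (7), $N(\lambda)\le13\lambda^2$, and $N(\lambda)\le(1/2+o(1))\lambda^2$ as $\lambda\to\infty$. Hence the $j$-th smallest of $a_1,\dots,a_k$ is at least $\sqrt{j/13}$ and at least $(1-o(1))\sqrt{2j}$. Summing over $j$ gives $\hat L_kH_k\ge k^{3/2}/24$ and the second assertion.

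Finally, (3) and (6) give $a_i\ge\alpha i/3$, so $\hat L_kH_k\ge\alpha k^2/24$. Averaging the two bounds proves the first assertion. ∎

### A.2 Auxiliary Lemmas

From now on, we take $L=1$. This loses no generality, because dividing $f$ and $\delta_k$ by $L$ and multiplying $\eta_k$ by $L$ preserves the iterates.

With $r_i=z_i-y_{i-1}$, the updates give, for $i\ge2$,
$$y_i-x_i=\frac{\tau_i}{1+\tau_i}(y_{i-1}-x_{i-1})+\Big(\beta-\frac1{1+\tau_i}\Big)r_i. \tag{8}$$
We identify a point $(t,0)$ on the bottom edge of $\Delta_2$ with the number $t$.

**Lemma 7.** *Let $g=\nabla f(x_{i-1})$. Suppose that $P$ is an interval, or that $P=\Delta_2$, $y_{i-1}$ is on the bottom edge, and $g_2>0$. If $\max_{v\in P}\langle g,y_{i-1}-v\rangle\le\delta_i$, then $z_i=y_{i-1}$. Otherwise, $z_i$ is the point of the interval or edge nearest to $y_{i-1}-\eta_ig_1$.*

*Proof.* The first case is the stopping rule. In the second case, the stated point is the exact solution of the subproblem. For $\Delta_2$, this holds because the point is the projection of $y_{i-1}-\eta_ig$ onto $[0,1]^2$ and lies in $\Delta_2$. The first LMO call returns the endpoint of the interval or edge in the direction $-g_1$. The line search then reaches the exact solution, whose FW gap is zero. ∎

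We next describe a resisting oracle on $\mathbb R$. Fix $\varepsilon\in(0,\beta]$. Run the method without constraints from $x_0=0$, with $\eta_1=1/(4(1-\beta))$ and exact steps. The objective $h$ is initially $h(t)=-t$.

Call $i$ a *record* if $x_i>x_j$ for all $j<i$. Call $i\ge2$ *fresh* if both $i-1$ and $i$ are records. At a fresh index, before answering the query $x_i$, we may *insert a kink*. This means that we keep $h$ unchanged on $(-\infty,x_{i-1}]$ and set $h''=1$ on $[x_{i-1},x_{i-1}+\omega]$, where $\omega=\min\{x_i-x_{i-1},2^{-i}\varepsilon\}$.

All earlier queries and kinks lie in $(-\infty,x_{i-1}]$. Hence earlier answers are preserved, and $h$ remains convex and $1$-smooth with $-1\le h'\le-(1-\varepsilon)$. At a fresh index, inserting a kink gives $L_i=\omega^2/(2\cdot\omega^2/2)=1$, and omitting it gives $L_i=0$.

**Lemma 8.** *There is an integer $i_0\ge2$, depending only on $\beta$, such that every $i\ge i_0$ is a record in each of the following cases:*

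*(a) a kink is inserted at every fresh index $i\le i_0$, and later choices are arbitrary;*

*(b) no kink is ever inserted.*

*Proof.* Here "bounded" means bounded by a function of $\beta$ alone. By (2) and (6), $1/4\le\eta_i\le(4/3)^i$. Thus $r_i\ge1/8$, $z_i\ge\beta(i-2)/8$, and $0\le x_i\le\sum_{j\le i}(4/3)^j$.

By (3), the total weight of $z_1,\dots,z_m$ in $x_i$ is
$$\prod_{j=m+1}^i\frac{\tau_j}{1+\tau_j}\le\frac{(m+1)(m+2)}{(i+1)(i+2)}.$$
Hence $x_i\to\infty$ uniformly over $\alpha$, $\varepsilon$, and all choices of kinks. In particular, every bounded index is followed by a record with bounded index.

Let $j\ge2$ be a record that is not a reset. Then $\eta_{j+1}\ge\eta_j$, and $\varepsilon\le\beta$ gives
$$z_{j+1}-z_j=r_{j+1}-(1-\beta)r_j\ge0.$$
Since $x_j>x_{j-1}$, we have $z_j>x_j$. So $j+1$ is also a record. This proves (b), where there are no resets.

For (a), suppose first that kinks are inserted at all fresh indices. Each record $j\ge2$ is then either a reset or is followed by a fresh index with $L_{j+1}=1$. By (2) and (6), $\tau_{j+2}\ge\tau_j+1/3$ in both cases. Thus $\tau_i\ge2/\beta$ from a bounded index on.

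From that index on, (8) shows that a negative value of $y_i-x_i$ increases by at least $\beta/16$ per step, and that a nonnegative value stays nonnegative. Hence $z_{i+1}>y_i\ge x_i$ from a bounded index on, whatever kinks are inserted afterwards. The sequence $x_i$ is then strictly increasing. Its next record has a bounded index, and all later indices are records. ∎

### A.3 Proof of Theorem 4

Implicit constants in this subsection depend only on $\beta$.

**Upper bounds.** Since $\eta_{i+1}\le\frac43\eta_i$, schedule (T1) gives $\mathcal S_k\le\frac73D_0^2$. Corollary 3 then bounds $W_k^{\rm avg}$ and $W_k^{\rm best}$. By (3) and (6), $w_k\ge\tau_k^2/6\ge(1+\alpha k)^2/54$ for $k\ge2$, so Proposition 1 bounds $W_k^{\rm last}$. For exact projections, Propositions 1 and 2 give
$$f(\bar x_k)-f^*\le\frac{D_0^2}{2\beta H_k}\le\Big(\frac3{\sqrt2\beta}+o(1)\Big)\frac{D_0^2}{k^{3/2}}.$$

**Keeping the stepsizes small.** Use the resisting oracle as in Lemma 8(a), with $\varepsilon=\min\{\beta,1/k\}$. Every $i>i_0$ is fresh, and $a_i=4\eta_{i+1}$. Given a threshold $\lambda$, insert a kink at $i>i_0$ exactly when
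$$a_{i-1}\min\Big\{\frac43,\frac{\tau_{i-1}+1}{\tau_i}\Big\}>\max\{\lambda,\tau_i\}.$$
Such an index is a reset with $a_i=\tau_i$. Every other $i>i_0$ has $L_i=0$ and $\tau_{i+1}=\tau_i+\alpha/2$. In both cases, $a_i\le\max\{\lambda,\tau_i\}$.

A *block* consists of one of these resets and all indices before the next one. In a block of level $\tau$, each growth factor is at most $1+1/\tau$. Its length $\ell$ therefore satisfies $\tau(1+1/\tau)^\ell>\lambda$, which gives
$$\ell\ge\tau\log(\lambda/\tau). \tag{9}$$

For general $\alpha$, take $\lambda=3(i_0+\alpha k+2\sqrt k)$ and $J=\lceil2\sqrt k\rceil$. As long as $i\le k$ and at most $J$ blocks have begun, we have $\tau_i\le\lambda/3$. The $j$-th of these blocks has level at least $j/2$, and hence length at least $j/2$ by (9). Since $\sum_{j\le J}j/2>k$, at most $J$ blocks begin by time $k$. Thus $a_i\le\lambda$ for $i_0<i\le k$, and
$$H_k=O(\alpha k^2+k^{3/2}). \tag{10}$$

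For $\alpha=0$, we use a sharper threshold. The levels are $\tau_{i_0+1}+j/2$ for $j\ge0$. By (9), the blocks of level at most $\lambda$ have total length at least $\lambda^2/2-O(\lambda)$. They therefore extend beyond time $k$ for a suitable $\lambda=\sqrt{2k}+O(1)$.

Consider such a block, with level $\tau$ and first index $i$. Its terms lie in $[\tau,\lambda+1/2]$. For its indices $j\ge i+2$, we have $d_j=0$, so (5) gives $a_{j-1}\le(\tau+2)(a_j-a_{j-1})$. By telescoping, the block has sum at most $\tau(\lambda-\tau)+O(\lambda)$. The same argument bounds the sum before the first block by $O(\lambda)$. Hence
$$H_k\le\frac12\int_0^\lambda\tau(\lambda-\tau)\,d\tau+O(\lambda^2)=\frac{\sqrt2}6k^{3/2}+O(k),\qquad \bar\eta:=\max_{i\le k}\eta_i=O(\sqrt k). \tag{11}$$

**Completing the instance.** Stop inserting kinks after time $k$. For a number $b\ge\max_{i\le k}z_i$, define
$$f(t)=h(t)+\tfrac12(t-b)_+^2.$$
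This function is convex and $1$-smooth, and it gives the same answers at $x_0,\dots,x_k$. Its minimizer lies in $[b,b+1]$, and
$$f(t)-f^*\ge(1-\varepsilon)(b-t)\qquad(t\le b). \tag{12}$$

Take $P=[0,B]$. The initial FW gap of subproblem $i\le k$ is at least $(B-b)/2$, while the tolerances (T1) and (T2) do not depend on $B$. For large $B$, Lemma 7 shows that AdCGS reproduces the unconstrained run.

**Averaged and best iterates.** Use the run in (10). All of $z_1,\dots,z_k$ are at most $2H_k$, so we may take $b=4H_k$. Since $H_k\ge1/4$, we have $D_0\le8H_k$. By (12), every convex combination of $z_0,\dots,z_k$ has gap at least $H_k\ge D_0^2/(64H_k)$. Together with (10), this proves both lower bounds.

**The leading constant.** Use the run in (11). With $H_0=0$, we have $z_i\le\beta H_{i-1}+\bar\eta$. Since $\sum_{i\le k}\eta_{i+1}H_{i-1}\le H_k^2/2$, equation (4) gives $\bar x_k\le\beta H_k/2+\bar\eta$. Take $b=\beta H_k+\bar\eta$. By (12) and Proposition 2,
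$$\frac{f(\bar x_k)-f^*}{D_0^2}\ge\frac{(1-\varepsilon)\beta H_k/2}{(\beta H_k+\bar\eta+1)^2}=\frac{1-o(1)}{2\beta H_k}.$$
By (11), this matches the upper bound.

**The last iterate.** Insert no kinks. Then $\tau_i=1+\alpha(i-2)/2$ and $z_i=\beta H_{i-2}+\eta_i$ for $i\ge2$. Put $q=1+1/(3\tau_k)$. We have $\eta_3=\eta_2$ and $\eta_{i+1}\ge q\eta_i$ for $3\le i<k$. For these $i$, it follows that $H_{i-1}\ge qH_{i-2}$ and $z_{i+1}\ge qz_i$.

Let $m=\lfloor\tau_k\rfloor$, so that $\tau_k/2\le m\le k/2$. For large $k$, Lemma 8(b) gives
$$x_{k-m}\le z_{k-m}\le q^{-m}z_k\le\tfrac67z_k.$$
The point $x_{k-1}$ is a convex combination of $x_{k-m}$ and $z_{k-m+1},\dots,z_{k-1}$. Since $\tau_i\ge\tau_k/2$ for $i\ge k/2$, the weight of $x_{k-m}$ is
$$\prod_{i=k-m+1}^{k-1}\frac{\tau_i}{1+\tau_i}\ge e^{-2}.$$
Consequently,
$$x_k-x_{k-1}=\frac{z_k-x_{k-1}}{1+\tau_k}\ge\frac{z_k}{14e^2\tau_k}.$$
Proposition 2 gives $z_k/\tau_k\ge\beta(k-2)/48$. Hence $x_k-x_{k-1}\ge2$ for $k\ge k_0(\beta)$.

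Now take $f(t)=-t+\frac12(t-x_{k-1})_+^2$ on a long interval $[0,B]$. As $k-1$ is a record, the iterates up to $x_k$ are unchanged. We have $D_0=x_{k-1}+1\le z_k$, and so
$$f(x_k)-f^*=\tfrac12(x_k-x_{k-1}-1)^2\ge\frac18\Big(\frac{D_0}{14e^2\tau_k}\Big)^2.$$
Since $\tau_k\le1+\alpha k$, the proof is complete. ∎

### A.4 Proof of Theorem 5

Put $p=2+\theta$. Implicit constants may depend on $\alpha$, $\beta$, and $\theta$.

**Upper bounds.** The tolerances decrease and satisfy $\delta_i\le D_0^2i^{-p}$. For every $1\le m\le k$, Proposition 1 thus gives
$$\frac{f(\bar x_k)-f^*}{D_0^2}\le\frac1{2\beta H_k}+\frac2{H_k}\sum_{i=1}^m\eta_{i+1}i^{-p}+2m^{-p}. \tag{13}$$

For $\alpha=0$, take $m=\lceil\log k\rceil$. The sum is $O((4/3)^m)=O(k)$, while $H_k=\Omega(k^{3/2})$. So (13) is $O((\log k)^{-p})$.

For $\alpha>0$ and $i\ge3$, rule (2) gives $\tau_i\eta_{i+1}\le(1+1/\tau_{i-1})\tau_{i-1}\eta_i$. Since $\tau_j\ge\alpha j/2$ for $j\ge2$, we obtain $\eta_{i+1}=O(i^{2/\alpha-1})$. Also, $H_k=\Omega(k^2)$.

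- If $\alpha p<2$, the sum in (13) is $O(m^{2/\alpha-p})$, and $m=\lceil k^\alpha\rceil$ gives $O(k^{-\alpha p})$.
- If $\alpha p>2$, the sum is bounded, and $m=k$ gives $O(k^{-2})$. Theorem 4 provides the matching lower bound.

**The hard instance for $\alpha p<2$.** Let $k$ be large, $P=\Delta_2$, and $x_0=0$. Set
$$(m,d)=\begin{cases}(\lceil11\log k\rceil,\ \beta/2),&\alpha=0,\\(\lceil k^\alpha\rceil,\ 1),&\alpha>0.\end{cases}$$
Let $\{\delta_i\}$ be the schedule (T2) with $D_0=d$. Choose $G\in(\delta_{m+1},\delta_m)$, so that $G=\Theta(m^{-p})$, and put $\zeta=\sqrt{\delta_k}$. Define
$$f(t,s)=\varphi(t)+s+\tfrac14\big(s+\zeta(t-t_0)\big)_+^2,$$
with the following choices:

- For $\alpha>0$, let $t_0=G$ and $\varphi(t)=-Gt$.
- For $\alpha=0$, let $t_0=d$ and $\varphi'(t)=\max\{-G,\min\{0,(t-d)/4\}\}$.

The function is convex, and it is $1$-smooth because $\frac14+\frac12(1+\zeta^2)\le1$. We have $\partial_sf\ge1$ and $\zeta^2<G$. Hence the unique minimizer on $P$ is $(d,0)$, so indeed $D_0=d$. By Lemma 7, all iterates stay on the bottom edge.

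On the segment $[0,G]$ of this edge, the gradient is $(-G,1)$. The corresponding FW gap at $0$ is $G<\delta_m$. Thus $z_1\in\{0,\eta_1G\}$, depending on how the first subproblem is solved, and $z_2=\dots=z_m=0$. It follows that $x_i\in[0,G]$ and $L_i=0$ for $i\le m$. Since $G>\delta_{m+1}$, we have $z_{m+1}=\min\{1,\eta_{m+1}G\}$.

If $x_{i-1}$ and $x_i$ are distinct points of $(t_0,1]$, a direct computation gives
$$L_i=\tfrac12(1+\zeta^2),\qquad\text{and hence}\qquad\eta_{i+1}\le i/4. \tag{14}$$

**The case $\alpha>0$.** For large $i\le m$, the ratio $\eta_{i+1}/\eta_i$ equals $1+(2/\alpha-1)/i+O(i^{-2})$. Hence $\eta_{i+1}=\Theta(i^{2/\alpha-1})$ for $i\le m$, and $H_m=\Theta(k^2)$.

Because $\alpha<1$ and $p>2$, both $\tau_{m+1}$ and $z_{m+1}/(G\tau_{m+1})$ tend to infinity. For large $k$, we therefore have $t_0<x_{m+1}<y_{m+1}$ and $\tau_{m+1}\ge1/\beta$.

The slope along the edge is at most $-G/2$, so $r_i\ge0$. By (8), $y_i>x_i$ for all $i>m$, and so $x_{i+1}>x_i$. Thus (14) applies for $i\ge m+2$. With $\eta_{m+2}\le\frac43\eta_{m+1}$, we obtain $H_k\le3H_m+k^2=O(H_m)$. By (4),
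$$f(\bar x_k)-f^*\ge\frac G2(1-\bar x_k)\ge\frac G2(1-G)\frac{H_m}{H_k}=\Omega(k^{-\alpha p}).$$

**The case $\alpha=0$.** Here $\tau_{m+1}=1$ and $\eta_{m+1}=\frac14(4/3)^{m-2}=\Omega(k^3)$. Thus $z_{m+1}=1$, $y_{m+1}=\beta$, and $x_{m+1}\ge1/2$.

Between $x_m$ and $x_{m+1}$, the slope along the edge increases by some $G'\ge G$, and $D_f(x_m,x_{m+1})\le G'$. Hence $L_{m+1}\ge G/2$ and $\eta_{m+2}\le1/(2G)$.

On $[\beta,1]$, the slope lies in $[0,\delta_k]$. By induction, $z_i=y_i=\beta$ for $m+2\le i\le k$, and $x_i$ decreases strictly while staying above $\beta$. So (14) applies, and
$$H_k-H_m\le\frac1{2G}+k^2=o(H_m).$$
By (4), $\bar x_k=o(1)$. Therefore $f(\bar x_k)-f^*\ge Gd/2=\Omega((\log k)^{-p})$. ∎

### A.5 Proof of Theorem 6

We replace the kinks of Appendix A.2 by perturbations that produce arbitrarily large estimates. Let $\sigma(u)=u+\log u$. For $u\ge1$, we have $u\le\sigma(u)\le2u$ and $\sigma'(u)\ge1$. Given $\xi\ge0$, $T>0$, and $R>1$, put $c=T/R$ and
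$$\psi_{\xi,T,R}(t,s)=c\int_1^R\frac{(t-\xi-cu-s\sigma(u))_+}{1+\sigma(u)^2}\,du.$$

**Lemma 9.** *The function $\psi=\psi_{\xi,T,R}$ has the following properties.*

*(a) It is convex and $C^1$ on $\mathbb R^2$, with $\|\nabla\psi\|\le T$, $\partial_t\psi\ge0$, and $\partial_s\psi\le0$. On the line $s=0$, its value and gradient vanish for $t\le\xi$, and its gradient is constant for $t\ge\xi+T$.*

*(b) If $x=(\xi,0)$ and $y=(t,0)$ with $t\ge\xi+T$, then*
$$\frac{\|\nabla\psi(y)-\nabla\psi(x)\|^2}{2D_\psi(x,y)}\ge\frac18\log R.$$

*(c) If $\xi_j+T_j\le\xi_{j+1}$, $R_j\le R_{j+1}$, and $\sum_jT_j<\infty$, then $\sum_j\psi_{\xi_j,T_j,R_j}$ is convex and $C^1$ on $\mathbb R^2$, and $4$-smooth on $\{s\ge0\}$.*

*Proof.* (a) The integrand is convex in $(t,s)$. Since $\sigma$ is strictly concave and $c>0$, the argument of $(\cdot)_+$ vanishes for at most two values of $u$. Dominated convergence shows that $\psi$ is $C^1$, with
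$$\nabla\psi(t,s)=c\int_1^R\mathbf 1\{t-\xi>cu+s\sigma(u)\}\,\frac{(1,-\sigma(u))}{1+\sigma(u)^2}\,du.$$
The other claims follow from this formula.

(b) Put $I=\int_1^R\sigma/(1+\sigma^2)\,du\ge\frac14\log R$. Then $\|\nabla\psi(y)-\nabla\psi(x)\|\ge cI$, while
$$D_\psi(x,y)=c^2\int_1^R\frac u{1+\sigma(u)^2}\,du\le c^2I.$$
The ratio is therefore at least $I/2$.

(c) For $s\ge0$, the map $u\mapsto cu+s\sigma(u)$ is strictly increasing. Call $\psi$ *active* at $(t,s)$ if $t-\xi=cu+s\sigma(u)$ for some $u\in(1,R)$. This implies $\xi<t<\xi+T+2Rs$. At such a point, implicit differentiation gives
$$\nabla^2\psi=\frac c{c+s\sigma'(u)}\cdot\frac{vv^\top}{\|v\|^2},\qquad v=(1,-\sigma(u))^\top,$$
so $\|\nabla^2\psi\|\le c/(c+s)$. Elsewhere in the half-plane, apart from two rays, the Hessian is zero.

Consider a finite partial sum and a point with $s>0$ that is on none of these rays. Let $i$ and $l$ be the first and last active indices. Each contributes at most $1$ to the norm of the Hessian.

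The intervals $[\xi_j,\xi_j+T_j]$ with $i<j<l$ have disjoint interiors and lie in $[\xi_i+T_i,t]$, which has length at most $2R_is$. These indices therefore contribute at most
$$\sum_{i<j<l}\frac{T_j}{R_js}\le\frac1{R_is}\sum_{i<j<l}T_j\le2.$$
Every partial sum is thus $4$-smooth on the half-plane. By (a), all terms vanish at the origin and the series of gradients converges uniformly on $\mathbb R^2$. The claims pass to the limit. ∎

*Proof of Theorem 6.* We first specify the oracle answers and then give one function that produces all of them. Choose $G\in(\delta_1,1/(2\eta_1))$ and a small $\varepsilon\in(0,1)$. Let $f_1(t,s)=Gt+s$.

**The first two steps.** At $x_0$, answer with value $G+\varepsilon^2/5$ and gradient $(G+\varepsilon/5,1)$. The FW gap exceeds $\delta_1$, so Lemma 7 gives $x_1=1-\eta_1(G+\varepsilon/5)$.

At $x_1$, answer according to $f_1$. Then $L_1\to0$ as $\varepsilon\to0$. For small $\varepsilon$, the line-search test is passed and $\eta_2=(1-\beta)\eta_1$. Since $G>\delta_2$,
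$$z_2=1-\eta_2G,\qquad x_2=\tfrac12(x_1+z_2),\qquad y_2=1-\beta\eta_2G.$$
Decreasing $\varepsilon$ if necessary, we have
$$x_1<x_2<y_2\le1-3\varepsilon,\qquad Gx_1\ge\tfrac12(G+\varepsilon^2/5). \tag{15}$$

**The later steps.** Suppose that $k\ge2$ and $x_1<\dots<x_k<y_k\le y_2$. Set
$$T_k=\min\{x_k-x_{k-1},\,2^{-k-2}\varepsilon^2\},\qquad\psi_k=\psi_{x_{k-1},T_k,R_k},\qquad f_k=f_{k-1}+\tfrac15\psi_k,$$
where $R_1=1$ and $R_k\ge\max\{R_{k-1},k\}$ is chosen below. Answer at $x_k$ according to $f_k$.

Along the edge, $f_{k-1}$ has constant gradient on $[x_{k-1},x_k]$. It therefore contributes to neither the numerator nor the denominator of $L_k$. By Lemma 9(b), $L_k\ge\frac1{40}\log R_k$.

The numbers $\tau_k$, $x_k$, and $y_k$ do not depend on $R_k$. We can thus choose $R_k$ so large that
$$\eta_{k+1}(G+1)\le\frac{\tau_k(G+1)}{4L_k}<y_k-x_k.$$
We have $G\le\partial_tf_k\le G+1$ and $\partial_sf_k>0$. Either case of Lemma 7 then gives $x_k<z_{k+1}\le y_k$. Hence $x_k<x_{k+1}<y_{k+1}\le y_k$, which continues the induction.

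**A single objective function.** Let $\Psi=\sum_{k\ge2}\psi_k$. Then $\|\nabla\Psi\|\le\varepsilon^2/8$ and $0\le\Psi(x_0)\le\varepsilon^2/8$. To match the answer at $x_0$, put
$$V=\varepsilon^2-\Psi(x_0),\qquad\Gamma=(\varepsilon,0)-\nabla\Psi(x_0),\qquad\chi(x)=V\Big(1+\frac{\langle\Gamma,x-x_0\rangle}{2V}\Big)_+^2.$$
We have $\frac78\varepsilon^2\le V\le\varepsilon^2$, $\Gamma_1\ge\frac78\varepsilon$, $\Gamma_2\ge0$, and $\|\Gamma\|\le\frac98\varepsilon$.

The convex function $\chi$ has value $V$ and gradient $\Gamma$ at $x_0$. It is $1$-smooth because $\|\Gamma\|^2/(2V)<1$. Since $2V/\Gamma_1<3\varepsilon$, its value and gradient vanish on the edge for $t\le1-3\varepsilon$.

Define $f=f_1+\frac15(\Psi+\chi)$. By Lemma 9(c), $f$ is convex and $C^1$ on $\mathbb R^2$, and $1$-smooth on $P$. It gives the prescribed answer at $x_0$. At $x_k$ with $k\ge1$, the function $\chi$ and all $\psi_j$ with $j>k$ vanish together with their gradients. So $f$ gives the same answer there as $f_k$, and the constructed sequence is the run of the method on $f$.

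Both partial derivatives of $f$ are positive. Hence $x^*=0$, $f^*=0$, and $D_0=1$. Since $x_1<x_2<\cdots$, the objective values increase strictly, and $\bar x_k\ge x_1$ by (4). Finally, $f(x_1)=Gx_1\ge\frac12f(x_0)$ by (15). ∎
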